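# A SHORT PROOF OF THE $\mathcal O(1/k)$ RATE OF RANDOMIZED DUAL CONSENSUS ADMM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized dual consensus ADMM solves a separable convex problem with a coupling equality constraint over a network whose agents and links are only intermittently available. Chang stated that the mean objective error and the mean constraint residual of its averaged iterates are $\mathcal O(1/k)$. We give a short, self-contained proof of this theorem, with explicit constants. The setting is a connected graph, a problem with a primal-dual solution and no duality gap, solvable local subproblems, an initial point of finite cost, and activations that are independent over time and have fixed positive probabilities. One subgradient inequality and a difference of squares yield two telescoping sums, from which the theorem follows. No smoothness, strong convexity or compactness is used.

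***Index Terms***— Distributed optimization, dual consensus ADMM, random networks, convergence rate

## 1. INTRODUCTION

Many regression and resource allocation tasks require $N$ networked agents to solve

$$(\mathsf P)\quad \min_{x_1,\dots,x_N\in\mathbb R^L}\ \sum_{i=1}^N\phi_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^N\mathbf E_ix_i=q. \tag{1}$$

Here $\phi_i:\mathbb R^L\to\mathbb R\cup\{\infty\}$ and $\mathbf E_i\in\mathbb R^{M\times L}$ are private to agent $i$, while $q\in\mathbb R^M$ is public. The dual consensus alternating direction method of multipliers (DC-ADMM) [1] treats (P) by seeking agreement on the Lagrange multiplier. In [2], Chang extended it to networks with sleeping agents and failing links and stated an $\mathcal O(1/k)$ rate, without printing a proof. The closest analysis is his longer paper [3], which gives this rate for a proximal version of the method.

Several related analyses are available. Wei and Ozdaglar [4] obtained an $\mathcal O(1/k)$ rate for an asynchronous ADMM with compact constraint sets. They compare the random iterates with those of a fully active network and weight each term by an inverse activation probability. The works [5, 6] give rates for other randomized primal-dual methods. In [3, 5, 6], the bounds come from a Lagrangian inequality with a free multiplier, and the constraint residual is extracted by letting that multiplier range over a ball.¹ A second line of work [7, 8] regards asynchronous ADMM as a randomized Douglas–Rachford iteration and obtains almost sure convergence from fixed-point theory.

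In this paper, we prove the theorem of [2] by keeping the multiplier fixed at its optimal value and *computing* the residual. In suitable link variables, an agent's constraint error is a sum of differences, and its Lagrangian gap is at most a sum of differences of squares. The first relation makes the mean residual telescope exactly, even though sleeping agents hold outdated iterates. The second bounds both the accumulated gap and the end terms of the first sum. The proof therefore needs no dual function, free multiplier, graph matrices, martingale theorem or fixed-point theorem.

Three ingredients are borrowed. The fully active iterates and inverse-probability weights come from [4]. The link variables are, up to a shift and scaling, the Douglas–Rachford variables of [8]. Obtaining averaged feasibility by telescoping a bounded sequence is familiar from deterministic splitting methods; see Davis and Yin [9]. Our contribution is to combine them into the two parallel relations (16) and (17) below. No result from these works is invoked.

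¹ Our description of [3] rests on its main text. We have not made a line-by-line comparison with its appendices.

## 2. NETWORK MODEL AND ASSUMPTIONS

The agents are the $N\ge2$ vertices of an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i=|\mathcal N_i|$. We list each link in both orientations, and $\sum_{(i,j)}$ runs over all these ordered pairs. All norms are Euclidean.

At iteration $k$, a random set $\Omega^k$ of agents and a random symmetric set $\Psi^k$ of links are active. Both ends of an active link belong to $\Omega^k$.

**Assumption 1** **(a)** *$\mathcal G$ is connected.* **(b)** *Each $\phi_i$ is proper, closed and convex. Problem* (P) *has a solution $\{x_i^\star\}$, its dual has a solution $y^\star$, and the duality gap is zero.*

**Assumption 2** *The pairs $(\Omega^k,\Psi^k)$, $k\ge1$, are independent, and*

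$$\Pr(i\in\Omega^k)=\alpha_i>0,\qquad \Pr\big((i,j)\in\Psi^k\big)=\beta_{ij}>0 .$$

The model of [2] is the case $\beta_{ij}=\alpha_i\alpha_j(1-p_{ij})$, where $p_{ij}$ is the link failure probability. The range printed there includes $p_{ij}=1$, but the theorem is false for that value (Section 5). Assumption 2 covers every $p_{ij}\in[0,1)$ and also allows correlations within an iteration.

## 3. REVIEW OF RANDOMIZED DC-ADMM

Fix a penalty parameter $c>0$. Agent $i$ stores $x_i\in\mathbb R^L$ and vectors $y_i$, $p_i$, $\{t_{ij}\}_{j\in\mathcal N_i}$ in $\mathbb R^M$. With the abbreviation

$$Y_i^k(x)\triangleq\frac1{2d_i}\Big(2\sum_{j\in\mathcal N_i}t_{ij}^{k-1}-\frac1c\,p_i^{k-1}+\frac1c\Big(\mathbf E_ix-\frac qN\Big)\Big), \tag{2}$$

Algorithm 2 of [2] reads as follows.

---

**Algorithm 1** Randomized DC-ADMM [2]

**Given** $x_i^0$ and $y_i^0$, set $p_i^0=0$ and $t_{ij}^0=(y_i^0+y_j^0)/2$. **For** $k=1,2,\dots$, each $i\in\Omega^k$ computes

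$$x_i^k\in\arg\min_x\big\{\phi_i(x)+c\,d_i\|Y_i^k(x)\|^2\big\},\qquad y_i^k=Y_i^k(x_i^k), \tag{3}$$

$$t_{ij}^k=\tfrac12(y_i^k+y_j^k)\quad\text{for each } j \text{ with }(i,j)\in\Psi^k, \tag{4}$$

$$p_i^k=p_i^{k-1}+2c\sum_{j:(i,j)\in\Psi^k}(y_i^k-t_{ij}^k). \tag{5}$$

All other variables keep their values.

---

As in [2], the minimum in (3) is understood to be attained. The quadratic term is strictly convex in $\mathbf E_ix$, so all minimizers have the same $\mathbf E_ix$ and the same $\phi_i(x)$. Ties may therefore be broken arbitrarily.

**Theorem 1** ([2, Theorem 1]) *Let Assumptions 1 and 2 hold, and let $\{x_i^k\}$ be generated by Algorithm 1 from a point with $\phi_i(x_i^0)<\infty$ for all $i$. Put $\bar x_i^k=\frac1k\sum_{\ell=0}^{k-1}x_i^\ell$. Then, for every $k\ge1$,*

$$\Big|\mathbb E\Big[\sum_i\phi_i(\bar x_i^k)-\sum_i\phi_i(x_i^\star)\Big]\Big|+\Big\|\mathbb E\Big[\sum_i\mathbf E_i\bar x_i^k-q\Big]\Big\|\le\frac{(1+\|y^\star\|)C_1+C_2}{k}, \tag{6}$$

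*where the constants $C_1$ and $C_2$, given in* (19) *and* (18), *do not depend on $k$.*

Finite initial cost is implicit in [2]. It is necessary because $\bar x_i^1=x_i^0$.

## 4. PROPOSED PROOF

### 4.1. One iteration

Define the constraint error and the Lagrangian gap of agent $i$ by

$$e_i(x)\triangleq\mathbf E_i(x-x_i^\star),\qquad g_i(x)\triangleq\phi_i(x)-\phi_i(x_i^\star)+\langle y^\star,e_i(x)\rangle. \tag{7}$$

By Assumption 1(b), $\{x_i^\star\}$ minimizes the separable Lagrangian at $y^\star$. Hence each $g_i$ is convex and nonnegative.

The vectors $\mathbf E_ix_i^\star-q/N$ sum to zero. Routing them along a spanning tree gives vectors $u_{ij}^\star=-u_{ji}^\star$ with²

$$\mathbf E_ix_i^\star-q/N=2\sum_{j\in\mathcal N_i}u_{ij}^\star. \tag{8}$$

Similarly, let $u_{ij}^0=0$, and add $c(y_i^k-y_j^k)/2$ to $u_{ij}$ whenever $(i,j)\in\Psi^k$. By (4) and (5),

$$t_{ij}^k=t_{ji}^k,\qquad u_{ij}^k=-u_{ji}^k,\qquad p_i^k=2\sum_{j\in\mathcal N_i}u_{ij}^k. \tag{9}$$

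Let $(\hat x_i^k,\hat y_i^k)$ be the result of (3), whether or not agent $i$ is active. It exists because, after any history, the agent is active with positive probability. The link variables are

$$a_{ij}^k\triangleq t_{ij}^k-y^\star-\tfrac1c(u_{ij}^k-u_{ij}^\star),\qquad b_{ij}^k\triangleq2(\hat y_i^k-y^\star)-a_{ij}^{k-1}.$$

One may think of $a_{ij}$ as entering agent $i$ from neighbor $j$, and of $b_{ij}$ as being sent back.

**Lemma 1** *For all $k\ge1$, $i\in\mathcal V$ and $j\in\mathcal N_i$,*

$$a_{ji}^k=\begin{cases}\frac12(a_{ji}^{k-1}+b_{ij}^k)&\text{if }(i,j)\in\Psi^k,\\ a_{ji}^{k-1}&\text{otherwise,}\end{cases} \tag{10}$$

$$e_i(\hat x_i^k)=c\sum_{j\in\mathcal N_i}\big(b_{ij}^k-a_{ij}^{k-1}\big), \tag{11}$$

$$g_i(\hat x_i^k)\le\frac c2\sum_{j\in\mathcal N_i}\big(\|a_{ij}^{k-1}\|^2-\|b_{ij}^k\|^2\big). \tag{12}$$

*Proof:* Nothing changes on an inactive link. On an active link, the updates of $t_{ji}$ and $u_{ji}$ give $a_{ji}^k-a_{ji}^{k-1}=\hat y_i^k-t_{ij}^{k-1}$. This equals $\frac12(b_{ij}^k-a_{ji}^{k-1})$, since $a_{ij}^{k-1}+a_{ji}^{k-1}=2(t_{ij}^{k-1}-y^\star)$ by (9). This proves (10).

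By (2) and (9),

$$\mathbf E_i\hat x_i^k-q/N=2c\sum_{j\in\mathcal N_i}\big(\hat y_i^k-t_{ij}^{k-1}+u_{ij}^{k-1}/c\big).$$

Subtracting (8) leaves $e_i(\hat x_i^k)=2c\sum_j(\hat y_i^k-y^\star-a_{ij}^{k-1})$, which is (11).

The optimality condition of (3) is $-\mathbf E_i^T\hat y_i^k\in\partial\phi_i(\hat x_i^k)$. The subgradient inequality at $x_i^\star$ therefore gives

$$g_i(\hat x_i^k)\le-\langle\hat y_i^k-y^\star,e_i(\hat x_i^k)\rangle .$$

Insert (11), and use $\hat y_i^k-y^\star=\frac12(a_{ij}^{k-1}+b_{ij}^k)$ in the $j$th term. The result is (12). ∎

² These $u_{ij}^\star$, with $v_{ij}^\star=-u_{ij}^\star$, are optimal multipliers for the consensus problem (4) of [2]. As there, they enter the theorem only through the constants. We use only antisymmetry and (8).

### 4.2. Proof of Theorem 1

The quantities $a_{ij}^{k-1}$, $b_{ij}^k$ and the values of $e_i,g_i$ at $x_i^{k-1}$ and $\hat x_i^k$ are determined by the first $k-1$ activations. They thus take finitely many values, all finite, and are independent of $(\Omega^k,\Psi^k)$. Agent $i$ replaces $x_i^{k-1}$ by $\hat x_i^k$ with probability $\alpha_i$, so for $f=e_i$ or $f=g_i$,

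$$\mathbb E[f(x_i^k)-f(x_i^{k-1})]=\alpha_i\,\mathbb E[f(\hat x_i^k)-f(x_i^{k-1})]. \tag{13}$$

Likewise, (10) and the convexity of $\|\cdot\|^2$ give

$$\mathbb E[a_{ji}^k-a_{ji}^{k-1}]=\tfrac{\beta_{ij}}2\,\mathbb E[b_{ij}^k-a_{ji}^{k-1}], \tag{14}$$

$$\mathbb E\big[\|a_{ji}^k\|^2-\|a_{ji}^{k-1}\|^2\big]\le\tfrac{\beta_{ij}}2\,\mathbb E\big[\|b_{ij}^k\|^2-\|a_{ji}^{k-1}\|^2\big]. \tag{15}$$

**Two telescoping sums.** Define

$$R^k\triangleq\mathbb E\Big[\sum_i\frac{e_i(x_i^k)}{\alpha_i}-2c\sum_{(i,j)}\frac{a_{ij}^k}{\beta_{ij}}\Big],\qquad V^k\triangleq\mathbb E\Big[\sum_i\frac{g_i(x_i^k)}{\alpha_i}+c\sum_{(i,j)}\frac{\|a_{ij}^k\|^2}{\beta_{ij}}\Big].$$

Apply (13)–(15) to their increments, noting that $\beta_{ij}=\beta_{ji}$ and that a sum over $(i,j)$ is unchanged by swapping $i$ and $j$. The probabilities cancel, and (11) and (12) remove the link terms:

$$R^k-R^{k-1}=\mathbb E\sum_i\Big[e_i(\hat x_i^k)-e_i(x_i^{k-1})-c\sum_{j\in\mathcal N_i}(b_{ij}^k-a_{ij}^{k-1})\Big]=-\mathbb E\sum_ie_i(x_i^{k-1}), \tag{16}$$

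$$V^k-V^{k-1}\le\mathbb E\sum_i\Big[g_i(\hat x_i^k)-g_i(x_i^{k-1})+\frac c2\sum_{j\in\mathcal N_i}\big(\|b_{ij}^k\|^2-\|a_{ij}^{k-1}\|^2\big)\Big]\le-\mathbb E\sum_ig_i(x_i^{k-1}). \tag{17}$$

**The gap.** Since $g_i\ge0$, (17) gives $0\le V^k\le V^0$. Summing (17) and using the convexity of $g_i$, we obtain

$$0\le\mathbb E\sum_ig_i(\bar x_i^k)\le\frac{C_2}k,\qquad C_2\triangleq V^0. \tag{18}$$

**The residual.** Put $\rho=\sqrt{V^0/c}$. As $\beta_{ij}\le1$, we have $\mathbb E\sum_{(i,j)}\|a_{ij}^k\|^2\le\rho^2$. By (12) and $g_i\ge0$, the same holds for the $b_{ij}^k$. Hence $\|\mathbb Ea_{ij}^k\|$ and $\|\mathbb Eb_{ij}^k\|$ are at most $\rho$, and (11) gives $\|\mathbb Ee_i(\hat x_i^k)\|\le2c\rho d_i$.

By (13), $\mathbb Ee_i(x_i^k)$ is a convex combination of $\mathbb Ee_i(x_i^{k-1})$ and $\mathbb Ee_i(\hat x_i^k)$. Its norm therefore never exceeds $m_i\triangleq\max\{\|e_i(x_i^0)\|,\,2c\rho d_i\}$. Thus $\|R^k\|\le C_1/2$ for all $k\ge0$, where

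$$C_1\triangleq2\sum_i\frac{m_i}{\alpha_i}+4c\rho\sum_{(i,j)}\frac1{\beta_{ij}}. \tag{19}$$

Since $\sum_ie_i(x_i)=\sum_i\mathbf E_ix_i-q$, summing (16) yields

$$\Big\|\mathbb E\Big[\sum_i\mathbf E_i\bar x_i^k-q\Big]\Big\|=\frac{\|R^0-R^k\|}k\le\frac{C_1}k. \tag{20}$$

Finally, (7) shows that the objective error equals $\sum_ig_i(\bar x_i^k)-\langle y^\star,\sum_i\mathbf E_i\bar x_i^k-q\rangle$. By (18) and (20), its mean is at most $(C_2+\|y^\star\|C_1)/k$ in absolute value. Adding (20) gives (6). ∎

## 5. A WORKED EXAMPLE

Take two agents that are always active, joined by a link that is active with probability $\beta=1-p_{12}$. Let $\phi_i(x)=x^2/2$, $\mathbf E_i=1$, $q=2$, $c=1/2$ and $x_i^0=y_i^0=0$. Then $x_i^\star=1$, $y^\star=-1$ and $u_{ij}^\star=0$.

By symmetry, $u_{ij}^k=0$ and $a_{12}^k=a_{21}^k\triangleq a^k$, with $a^0=1$. Solving (3) gives $x_i^k=1-a^{k-1}/2$ and $b_{ij}^k=0$. Each successful exchange thus halves $a^k$, and

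$$\mathbb E[\bar x_1^k+\bar x_2^k-2]=-\frac1k\Big(2+\sum_{\ell=0}^{k-2}(1-\beta/2)^\ell\Big).$$

For $\beta>0$, the term in parentheses tends to $2+2/\beta=-R^0$, in agreement with (16). So the order $1/k$ is attained, and the bound must grow as $\beta\to0$. For $\beta=0$, the mean residual tends to $-1$, which shows that $p_{12}=1$ must be excluded.

## 6. CONCLUSIONS

Under Assumptions 1 and 2, with solvable subproblems and finite initial cost, we have derived the $\mathcal O(1/k)$ mean convergence rate of randomized DC-ADMM from the two local relations (11) and (12). After weighting by inverse activation probabilities, one becomes an exact formula for the mean residual, and the other supplies all the bounds needed.
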